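# Bayesian Active Learning with Arbitrarily Noisy Tests at Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must predict a target variable from noisy tests, each of which can be performed once, and whose outcomes are independent given one of $n$ hidden root-causes. Chen, Hassani and Krause (2016) gave an efficient policy for binary tests with symmetric noise. Its approximation ratio has four logarithmic factors and diverges as the noise rate approaches $1/2$, and its benchmark must be polylogarithmically more accurate than the policy itself.

We give a polynomial-time policy that reaches error probability $\delta$ at $O(\log n+\log\log(1/\delta))$ times the worst-case cost of the best policy with error $(1-\varepsilon)\delta$, for any fixed $\varepsilon>0$. Likelihoods, finite outcome sets and test costs are arbitrary, and no noise parameter appears. The $\log n$ term is necessary unless $\mathrm P=\mathrm{NP}$. Our ratio grows as $\varepsilon^{-2}$, and a reduction from Densest $k$-Subgraph gives evidence that this dependence cannot be made polylogarithmic.

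## 1 Introduction

Diagnosis, experimental design and active learning all ask which observation to pay for next. When tests are deterministic and no error is allowed, the answer is well understood: the cheapest way to determine a function of one of $n$ hypotheses can be approximated within $O(\log n)$, and this is optimal unless $\mathrm P=\mathrm{NP}$ (Cicalese et al., 2014).

Persistent noise makes the problem harder. A hypothesis may never be eliminated, and a test cannot be repeated to confirm its outcome. Chen, Hassani and Krause (2016) analyzed an algorithm, ECED, for unit-cost binary tests in which test $e$ is flipped with a probability $\nu_e$ that does not depend on the root-cause. Their main theorem states that ECED reaches error $\delta$ after

$$O\!\left(\frac{k'}{\min_e(1-2\nu_e)^2}\,\log^2\frac{k'n}{\delta}\,\log^2\frac n\delta\right)\tag{1.1}$$

tests, where $k'$ is the optimal worst-case cost for the smaller error $O\big(\delta/(\log n\,\log(1/\delta))^2\big)$. To our knowledge this is still the best guarantee for the problem. Later results concern other noise models or objectives (§6).

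**Our Contribution.** We introduce *Hard-Core Splitting* (HCS), and prove that it reaches error $\delta$ at cost

$$O\!\left(\frac{k}{\varepsilon^2}\Big(\log n+\log\log\frac{3}{\varepsilon\delta}\Big)\right),\tag{1.2}$$

where $k$ is the optimal worst-case cost for error $(1-\varepsilon)\delta$ (§3). This improves (1.1) in four ways:

- The noise parameter is gone.
- Four logarithmic factors become one, and the dependence on $1/\delta$ is doubly logarithmic.
- The error of the benchmark can be arbitrarily close to ours.
- Tests may have any costs, any finite number of outcomes, and noise that depends on the root-cause.

The analysis does not use adaptive submodularity. It charges the growth of a time-dependent auxiliary function directly to the mistakes of the optimal policy (§4). We also prove two limits on further improvement (§5). Complete proofs are in the appendix.

## 2 Preliminaries and Problem Statement

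**The Basic Model.** The root-cause $\Theta$ takes $n\ge2$ values and has a known prior. The target is $Y=r(\Theta)$ for a known map $r$. Each test $e$ in a finite set $\mathcal V$ has a cost $c_e>0$ and an outcome $X_e$ in a finite set. Given $\Theta=\theta$, the outcomes are independent, with known distributions $P_{e,\theta}$. Each $X_e$ is drawn once, so repeating a test reveals nothing new.

A *partial realization* $\psi$ is a set of test-outcome pairs. We represent it by the unnormalized posterior

$$p^\psi_\theta=\mathbb P[\theta,\psi]=\mathbb P[\theta]\prod_{(e,x)\in\psi}P_{e,\theta}(x).$$

For a nonnegative vector $p$ indexed by root-causes, write $|p|=\sum_\theta p_\theta$ and $p^{e,x}_\theta=p_\theta P_{e,\theta}(x)$, so that $\sum_xp^{e,x}=p$. With $\ell(y,\theta)=\mathbf 1\{r(\theta)\ne y\}$, define

$$\operatorname{err}(p)=\min_y\sum_\theta p_\theta\,\ell(y,\theta).$$

This function is monotone, concave and positively homogeneous. In particular it is superadditive.

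**Problem Statement.** A policy $\pi$ chooses tests adaptively, stops, and outputs the MAP estimate $\hat y_\pi$ of $Y$. Its error probability is

$$p_{\rm err}(\pi)=\sum_{\text{leaves }\psi\text{ of }\pi}\operatorname{err}(p^\psi).$$

By superadditivity, performing further tests never increases it. As in Chen et al. (2016), $\operatorname{cost}(\pi)$ is the largest total cost on any possible path. Our benchmark is

$$\operatorname{opt}(k)=\min\{p_{\rm err}(\pi):\operatorname{cost}(\pi)\le k\}.$$

Randomization does not lower this minimum, so we take policies to be deterministic. To run a policy *with budget $T$* means to stop it before the first test that would take its total cost above $T$.

## 3 The HCS Algorithm

**Choosing What to Learn.** Greedy reduction of the prediction error overlooks tests that help only in combination, such as two bits whose parity is $Y$. Greedy reduction of the entropy of $\Theta$ notices these tests, but may spend its budget separating root-causes with the same target. We therefore apply entropy only to a part $d\le p$ of the posterior on which prediction is difficult.

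Fix $\varepsilon,\xi\in(0,1)$, and set

$$L=\ln n+\ln\big(1+\ln(1/\xi)\big),\qquad \eta=\varepsilon/250,\qquad \Lambda=8L/\varepsilon .$$

For $0\le d\le p$ and $\lambda\ge0$, define

$$H(d,p)=\sum_\theta d_\theta\left[\ln\frac{|d|}{d_\theta}+\ln\Big(1+\ln\frac{p_\theta}{d_\theta}\Big)-L\right],$$

$$f_\lambda(p)=\max_{0\le d\le p}\big\{\lambda\operatorname{err}(d)+H(d,p)\big\}.\tag{3.1}$$

Terms with $d_\theta=0$ are zero, which makes the objective continuous. We call a maximizer a *hard core*. The first term of $H$ is $|d|$ times the entropy of $d/|d|$. The second favors root-causes that have posterior mass to spare, and its slow growth is the source of the $\log\log$ in (1.2).

**The HCS Algorithm.** The algorithm works in phases, each with a guess $K$ of the optimal cost. During a phase it raises $\lambda$ from $0$ to $\Lambda$, choosing tests so that $f_\lambda$ grows as slowly as possible.

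Let $\mathcal A(\psi,K)$ consist of the unobserved tests of cost at most $K$, together with an idle test $\bot$. The idle test has a single outcome and nominal cost $c_\bot=K$. It is always available and is not actually performed. For $e\in\mathcal A(\psi,K)$ and $p=p^\psi$, put

$$\kappa_e=\frac{\eta c_e}{K},\qquad \Delta(e\mid\psi,\lambda)=\frac{1}{\kappa_e}\left(\sum_xf_{\lambda+\kappa_e}(p^{e,x})-f_\lambda(p)\right).$$

> **Algorithm 1: Hard-Core Splitting (HCS)**
>
> **Input:** prior, likelihoods, costs, map $r$, and parameters $\varepsilon,\xi$.
>
> Set $\psi\leftarrow\emptyset$ and $c_{\min}\leftarrow\min_e c_e$. For $K=c_{\min},2c_{\min},4c_{\min},\dots$, up to and including the first $K\ge\sum_{e\in\mathcal V}c_e$:
>
> 1. Set $\lambda\leftarrow0$.
> 2. While $\lambda<\Lambda$:
>    - choose $e\in\mathcal A(\psi,K)$ minimizing $\Delta(e\mid\psi,\lambda)$ up to additive error $\xi|p^\psi|/2$;
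>    - if $e\neq\bot$, observe $x_e$ and add $(e,x_e)$ to $\psi$;
>    - set $\lambda\leftarrow\lambda+\kappa_e$.
>
> **Output** (whenever stopped): the MAP estimate of $Y$ given $\psi$.

**Theorem 1.** *Fix $\varepsilon,\xi\in(0,1)$. HCS runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\xi)$. For every $k\ge0$, running it with any budget $T\ge4k\,(1+2000L/\varepsilon^2)$ gives*

$$p_{\rm err}\le(1+\varepsilon)\operatorname{opt}(k)+\xi .$$

*In particular, let $\delta\in(0,1)$ and take $\xi=\varepsilon^2\delta/2$. If some policy of cost $k$ has error at most $(1-\varepsilon)\delta$, then HCS has error less than $\delta$ within the budget (1.2).*

The algorithm is not told $k$, and the guarantee holds for all $k$ simultaneously. Like (1.1), it says how long it suffices to run the policy, and it does not compute the optimal cost. We have not optimized the constants.

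The additive term can also be removed. If the input, including $\varepsilon$, is rational and has $B$ bits, then every policy has error either $0$ or at least $2^{-B}$. Taking $\xi=\varepsilon2^{-B}$ therefore gives error at most $(1+2\varepsilon)\operatorname{opt}(k)$ at cost $O(k\,\varepsilon^{-2}\log B)$, even when $\operatorname{opt}(k)=0$.

## 4 Theoretical Analysis

**The Auxiliary Function and the Error Probability.** The auxiliary function is negligible at the start of a phase, and it controls the error at the end.

**Lemma 2.** *For every $p\ge0$ and $\lambda\ge0$:*

1. $f_0(p)\le\xi|p|$;
2. $f_\lambda(p)\ge(\lambda-2L)\operatorname{err}(p)$;
3. *every hard core has $d_\theta>0$ whenever $p_\theta>0$.*

**Bounding the Growth in One Step.** Fix $\lambda\ge0$ and a partial realization $\psi$ of positive probability. Let $p=p^\psi$, discard root-causes with $p_\theta=0$, and let $d$ be a hard core for $f_\lambda(p)$. Write

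$$D=|d|,\qquad w=d/D,\qquad z_\theta=\ln(p_\theta/d_\theta)\ge0,\qquad \alpha_\theta=\frac1{2+z_\theta}\in(0,\tfrac12].$$

For a distribution $Q$ on the outcomes of $e$, and a number $D'>0$, define

$$h_{e,\theta}(Q)=1-\sum_xP_{e,\theta}(x)^{\alpha_\theta}Q(x)^{1-\alpha_\theta}\in[0,1],$$

$$h_e(Q)=\sum_\theta w_\theta h_{e,\theta}(Q),\qquad b(D')=\sum_\theta w_\theta\big(1-(D/D')^{\alpha_\theta}\big)^2 .$$

The sum in $h_{e,\theta}$ is the coefficient of Chernoff (1952), with a separate exponent for each root-cause. The next lemma says that if the auxiliary function grows under a test, then the root-causes in the hard core all answer that test roughly according to one distribution $Q_e$.

**Lemma 3.** *Let $e$ be an unobserved test or $\bot$, and let $0<\kappa\le1/4$. There exist a distribution $Q_e$ and numbers $D_e>0$, $s_e\ge0$ such that $h_e(Q_e)\le2s_e$, $b(D_e)\le2s_e$, and*

$$\sum_xf_{\lambda+\kappa}(p^{e,x})-f_\lambda(p)\le D_e\Big(\kappa(1+4\kappa)\operatorname{err}(w)-\frac{s_e}{2}\Big).$$

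**From Single Tests to Adaptive Policies.** For a policy $\pi$, let

$$\operatorname{loss}_\pi(\psi)=\mathbb P[\psi,\ \hat y_\pi\ne Y].$$

Here $\pi$ is run from its root on the same outcomes $(X_e)$ that produced $\psi$. If no single test separates the hard core, then every cheap adaptive policy must make mistakes.

**Lemma 4.** *Let $\operatorname{cost}(\pi)\le K$, $\sigma\ge0$ and $D'>0$. Suppose that $b(D')\le\sigma$, and that every unobserved test $e$ of cost at most $K$ has a distribution $Q_e$ with $h_e(Q_e)\le\sigma c_e/K$. Then*

$$\sqrt{\operatorname{err}(w)}\le\sqrt{\operatorname{loss}_\pi(\psi)/D'}+\sqrt{12\sigma}.$$

Together, the two lemmas bound the greedy score.

**Lemma 5 (Key Lemma).** *If $\operatorname{cost}(\pi)\le K$, then for every $\lambda\ge0$ and every $\psi$ of positive probability,*

$$\min_{e\in\mathcal A(\psi,K)}\Delta(e\mid\psi,\lambda)\le(1+\varepsilon/3)\operatorname{loss}_\pi(\psi).$$

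Over the leaves of any decision tree, $\operatorname{loss}_\pi$ sums to $p_{\rm err}(\pi)$. The total of the auxiliary function therefore grows to at most about $\Lambda\,p_{\rm err}(\pi)$ during a phase. By Lemma 2, it ends at no less than $\Lambda-2L$ times the error of HCS. Appendix B.5 turns this comparison into Theorem 1.

## 5 Hardness Results

**Dependence on the Number of Root-causes.** The standard reduction from Set Cover applies even when the benchmark makes no errors.

**Proposition 6.** *Fix $\gamma>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy achieves error less than $1/n$ with budget $(1-\gamma)k\ln n$ on all noise-free, binary, unit-cost instances, where $k$ is the optimal cost for zero error.*

Thus, for fixed $\varepsilon$ and $2^{-\operatorname{poly}(n)}\le\delta\le1/n$, Theorem 1 is optimal up to a constant factor.

**Dependence on the Slack.** The density of a vertex set $S$ in a graph is the number of edges inside $S$ divided by $\binom{|S|}2$.

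**Proposition 7.** *Suppose that a policy, computable in time polynomial in the input length and $1/\varepsilon$, has error less than $\delta$ with budget $ak$ whenever $\operatorname{opt}(k)\le(1-\varepsilon)\delta$, where $a=a(n,\varepsilon,\delta)\ge1$. Then, given an $N$-vertex graph containing a $k$-clique, one can find in randomized polynomial time a set of at least $k$ vertices with density $\Omega(1/(a^2\log N))$. Here $a$ is evaluated at some $n\le2N^2$, $\varepsilon\ge1/(18N^2)$ and $\delta\in[1/4,1/2]$.*

Manurangsi (2026, Theorem 1) proves that, for any constant $\gamma\in(0,1)$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs whose $k$-vertex sets all have density at most $2^{-(\log N)^{1-\gamma}}$. He assumes Almost-ETH: 3SAT on $t$ variables has no $O(2^{t^{1-\gamma'}})$-time algorithm for any $\gamma'>0$. His reduction is deterministic, so it applies equally to randomized algorithms.

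By averaging, a set of at least $k$ vertices contains a $k$-vertex subset that is at least as dense. Hence, under the randomized form of Almost-ETH, the ratio in (1.2) cannot be replaced by a polynomial in $\log(n/(\varepsilon\delta))$.

## 6 Related Work

**Noise-free tests.** Golovin et al. (2010) introduced the edge-cutting objective on which ECED builds. Nan et al. (2015) allow errors and approximate the worst-case cost within $O(\log n)$, but their error bound exceeds the benchmark's by a factor that grows with the numbers of leaves and classes.

**Persistent and repeatable noise.** The model and benchmark used here are those of Chen, Hassani and Krause (2016), as is the plan of tracking an entropy-like auxiliary function. Chen et al. (2015) analyze greedy information maximization under a separability condition. Jia et al. (2024) study expected cost for zero-error identification under persistent noise, with bounds that depend on the number of noisy entries or on sparsity. For repeatable tests, expected cost and error $\delta$ under each hypothesis, Gan et al. (2021) obtain the ratio $O(s^{-1}\log(n/\delta)\log n)$, where $s$ is a separation parameter. Price and Zhou (2023) give a competitive algorithm for agnostic classification using capped weights. These objectives differ from ours, and Theorem 1 makes no claim about them.

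**Origins of the techniques.** Bounded measures on which prediction is hard come from hard-core lemmas and smooth boosting (Impagliazzo, 1995; Servedio, 2003). Entropy-regularized programs over such measures appear in Warmuth et al. (2008). Lemma 4 adapts the argument of running an optimal policy on majority answers (see Dasgupta, 2004, and Price and Zhou, 2023). Its random answers and additive divergence bound are modeled on reference-model arguments (Foster et al., 2021) and on Hellinger subadditivity (Jayram, 2009). The new ingredients are the function (3.1), the exponents $\alpha_\theta$ that its iterated logarithm produces, and the charging argument of Lemma 5.

## 7 Conclusion

With a small constant slack in the error, arbitrary persistent noise adds only $\log\log(1/\delta)$ to the logarithmic ratio of the noise-free problem. The guarantee is for a new algorithm. We do not show that ECED satisfies it, and we have not evaluated HCS empirically. We leave open whether the $\log\log$ term is necessary, what the best dependence on $\varepsilon$ is, and whether a similar theorem holds for expected cost.

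## A Table of Notations

| Symbol | Meaning |
|---|---|
| $p^\psi$, $p^{e,x}$ | unnormalized posterior; the vector $p$ after observing $X_e=x$ |
| $\operatorname{opt}(k)$ | least error at worst-case cost $k$ |
| $\operatorname{loss}_\pi(\psi)$ | probability that $\psi$ occurs and $\pi$ errs |
| $\varepsilon$, $\xi$ | multiplicative and additive slack |
| $f_\lambda$, $\Delta$ | auxiliary function and greedy score |
| $K$, $\kappa_e$ | cost guess of a phase; increase in $\lambda$ for test $e$ |
| $d$, $D$, $w$ | hard core, its mass, and its normalization |
| $z_\theta$, $\alpha_\theta$ | $\ln(p_\theta/d_\theta)$ and $1/(2+z_\theta)$ |
| $h_e(Q)$, $b(D')$ | discrepancy of test $e$ from $Q$, and of $D'$ from $D$ |

## B The Analysis Framework

### B.1 Proof of Lemma 2: Relating $f_\lambda$ to the Error

*Part 1.* Let $z_0=\ln(1/\xi)$. For $z\ge0$ we have $\ln(1+z)\le\ln(1+z_0)+(z-z_0)_+$. Since $(\ln t)_+\le t$, it follows that

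$$\ln\Big(1+\ln\frac{p_\theta}{d_\theta}\Big)\le\ln(1+z_0)+\frac{\xi p_\theta}{d_\theta}.$$

Also $\sum_\theta d_\theta\ln(|d|/d_\theta)\le|d|\ln n$. By the definition of $L$, we get $H(d,p)\le\xi|p|$ for every feasible $d$.

*Part 2.* Among the vectors $0\le d\le p$ with $\operatorname{err}(d)=\operatorname{err}(p)$, take one that minimizes $|d|$. Call $y$ *tight* if $\sum_\theta d_\theta\ell(y,\theta)=\operatorname{err}(p)$. At least one $y$ is tight.

If exactly one $y$ is tight, then $d$ vanishes on $r^{-1}(y)$, since otherwise a coordinate there could be lowered slightly. In this case $|d|=\operatorname{err}(p)$. If two distinct values $y,y'$ are tight, then $\ell(y,\theta)+\ell(y',\theta)\ge1$ gives $|d|\le2\operatorname{err}(p)$.

Both logarithmic terms of $H$ are nonnegative, so

$$f_\lambda(p)\ge\lambda\operatorname{err}(d)-L|d|\ge(\lambda-2L)\operatorname{err}(p).$$

*Part 3.* Suppose $d_\theta=0<p_\theta$, and raise $d_\theta$ to a small $t>0$. Neither $\operatorname{err}(d)$ nor the entropy term decreases. The rest of the objective changes by $t[\ln(1+\ln(p_\theta/t))-L]$, which is positive for small $t$. So $d$ was not a maximizer. ∎

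### B.2 Proof of Lemma 3: The Growth in One Step

We use the divergence $\operatorname{kl}(a,q)=a\ln(a/q)-a+q$, with $\operatorname{kl}(0,q)=q$. Applying $\ln t\le t-1$ at $t=\sqrt{q/a}$ gives

$$\operatorname{kl}(a,q)\ge(\sqrt a-\sqrt q)^2.\tag{B.1}$$

Let $\beta_\theta=1/(1+z_\theta)$, so that $\alpha_\theta=\beta_\theta/(1+\beta_\theta)$. For each outcome $x$, let $d^x$ be a hard core for $f_{\lambda+\kappa}(p^{e,x})$, and put $v=\sum_xd^x\le p$. Define

$$D_e=|v|,\qquad Q_e(x)=|d^x|/D_e,$$

$$s_e=\frac1{D_e}\sum_{x,\theta}\Big[\operatorname{kl}\big(d^x_\theta,\,w_\theta|d^x|\big)+\beta_\theta\operatorname{kl}\big(d^x_\theta,\,d_\theta P_{e,\theta}(x)\big)\Big].$$

By Lemma 2(3), $D_e>0$ and all $w_\theta>0$. Since $d^x_\theta=0$ whenever $P_{e,\theta}(x)=0$, the number $s_e$ is finite.

**Step 1: optimality of $d$.** All coordinates of $d$ are positive, so $H(\cdot,p)$ is differentiable at $d$. Its gradient is

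$$g_\theta=\ln(1/w_\theta)+\ln(1+z_\theta)-L-\beta_\theta ,$$

and $H(d,p)=\langle g,d\rangle+\sum_\theta\beta_\theta d_\theta$. For $t\in(0,1]$ the point $d+t(v-d)$ is feasible. Optimality of $d$ and concavity of $\operatorname{err}$ give

$$\lambda t\big(\operatorname{err}(v)-\operatorname{err}(d)\big)+H(d+t(v-d),p)-H(d,p)\le0 .$$

Dividing by $t$ and letting $t\to0$, we obtain

$$f_\lambda(p)\ge\lambda\operatorname{err}(v)+\langle g,v\rangle+\sum_\theta\beta_\theta d_\theta.\tag{B.2}$$

**Step 2: the value after the test.** When $d^x_\theta>0$, the tangent to the concave function $\ln(1+z)$ at $z_\theta$ gives

$$\ln\Big(1+\ln\frac{p^{e,x}_\theta}{d^x_\theta}\Big)\le\ln(1+z_\theta)+\beta_\theta\ln\frac{d_\theta P_{e,\theta}(x)}{d^x_\theta}.$$

Therefore

$$H(d^x,p^{e,x})-\langle g,d^x\rangle\le\sum_\theta d^x_\theta\left[\ln\frac{w_\theta|d^x|}{d^x_\theta}+\beta_\theta\ln\frac{d_\theta P_{e,\theta}(x)}{d^x_\theta}+\beta_\theta\right].$$

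Sum over $x$, using $\sum_\theta w_\theta|d^x|=\sum_\theta d^x_\theta$ and $\sum_xP_{e,\theta}(x)=1$. The result is

$$\sum_xH(d^x,p^{e,x})\le\langle g,v\rangle+\sum_\theta\beta_\theta d_\theta-D_es_e .$$

Since $\sum_x\operatorname{err}(d^x)\le\operatorname{err}(v)$, comparison with (B.2) yields

$$\sum_xf_{\lambda+\kappa}(p^{e,x})-f_\lambda(p)\le\kappa\operatorname{err}(v)-D_es_e.\tag{B.3}$$

**Step 3: replacing $v$ by $w$.** Let $y$ attain $\operatorname{err}(w)$. Consider the vectors with entries $\sqrt{d^x_\theta\,\ell(y,\theta)}$ and $\sqrt{w_\theta|d^x|\,\ell(y,\theta)}$, indexed by $(x,\theta)$. The first has squared norm at least $\operatorname{err}(v)$, and the second has squared norm $D_e\operatorname{err}(w)$. By (B.1), their squared distance is at most $D_es_e$. The triangle inequality gives

$$\operatorname{err}(v)\le D_e\big(\sqrt{\operatorname{err}(w)}+\sqrt{s_e}\big)^2\le D_e\Big((1+4\kappa)\operatorname{err}(w)+\big(1+\tfrac1{4\kappa}\big)s_e\Big).$$

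Substituting into (B.3) and using $\kappa+\frac14\le\frac12$ proves the growth bound.

**Step 4: bounding $h_e$ and $b$.** Let $\alpha=\beta/(1+\beta)$ and $\bar q=q_1^{1-\alpha}q_2^\alpha$. Expanding the definitions shows that

$$\operatorname{kl}(a,q_1)+\beta\operatorname{kl}(a,q_2)=(1+\beta)\big[\operatorname{kl}(a,\bar q)+(1-\alpha)q_1+\alpha q_2-\bar q\big].$$

The quantity $(1-\alpha)q_1+\alpha q_2-\bar q$ is nonnegative by the AM–GM inequality, so it is a lower bound on the left side.

Apply this with $a=d_\theta^x$, $q_1=D_ew_\theta Q_e(x)$ and $q_2=Dw_\theta P_{e,\theta}(x)$, and sum over $x$ and $\theta$. Writing $t=D/D_e$, $u_\theta=t^{\alpha_\theta}$ and $h_\theta=h_{e,\theta}(Q_e)$, we get

$$s_e\ge\sum_\theta w_\theta\big[1-\alpha_\theta+\alpha_\theta t-u_\theta(1-h_\theta)\big].$$

Since $2\alpha_\theta\le1$, AM–GM also gives $u_\theta^2\le1-2\alpha_\theta+2\alpha_\theta t$. Hence

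$$s_e\ge\sum_\theta w_\theta\Big[\tfrac12(1-u_\theta)^2+u_\theta h_\theta\Big].$$

Dropping the second term shows that $b(D_e)\le2s_e$. Because $0\le h_\theta\le1$, the bracket is also at least

$$h_\theta\big[\tfrac12(1-u_\theta)^2+u_\theta\big]=\tfrac12h_\theta(1+u_\theta^2)\ge\tfrac12h_\theta.$$

Thus $h_e(Q_e)\le2s_e$. ∎

### B.3 Proof of Lemma 4: Running a Policy on Reference Answers

Extend $\pi$ so that it stops, with an arbitrary prediction, as soon as its own history has probability zero. Its cost is then at most $K$ on every sequence of answers.

Run $\pi$ from its root. Answer tests that occur in $\psi$ as in $\psi$, and answer every other test $e$ by an independent draw from $Q_e$. Let $\phi$ be the sequence of new test-outcome pairs, and let $y_\phi$ be the prediction. Write

$$Q(\phi)=\prod_{(e,x)\in\phi}Q_e(x),\qquad P_\theta(\phi)=\prod_{(e,x)\in\phi}P_{e,\theta}(x).$$

Draw $\theta\sim w$ independently of $\phi$. All expectations below refer to this experiment. Define

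$$M=\left(\frac{D}{D'}\cdot\frac{P_\theta(\phi)}{Q(\phi)}\right)^{\alpha_\theta}.$$

**Step 1: $M$ is rarely much smaller than one.** Build $M$ one factor at a time, starting from $M_0=(D/D')^{\alpha_\theta}$. By assumption, $\mathbb E(1-M_0)_+^2\le\sigma$.

Condition on $\theta$ and the history, and suppose that the next new test is $e$. It multiplies the current value $M_i$ by $R=(P_{e,\theta}(x)/Q_e(x))^{\alpha_\theta}$, where $x\sim Q_e$. We have $\mathbb E_xR=1-h_{e,\theta}(Q_e)$. Jensen's inequality and $2\alpha_\theta\le1$ give $\mathbb E_xR^2\le1$. With $\mu=\min(M_i,1)$,

$$\begin{aligned}\mathbb E_x(1-M_iR)_+^2&\le\mathbb E_x(1-\mu R)^2\\&\le(1-\mu)^2+2\mu\,h_{e,\theta}(Q_e)\\&\le(1-M_i)_+^2+2h_{e,\theta}(Q_e).\end{aligned}$$

Sum these increments along the run. The path is independent of $\theta$ and costs at most $K$, so

$$\mathbb E(1-M)_+^2\le\sigma+2\,\mathbb E\sum_{(e,x)\in\phi}h_e(Q_e)\le3\sigma.\tag{B.4}$$

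**Step 2: change of measure.** Conditional independence of the tests gives

$$\operatorname{loss}_\pi(\psi)=\sum_\theta p_\theta\sum_\phi P_\theta(\phi)\,\ell(y_\phi,\theta).$$

Drop the paths with $Q(\phi)=0$. On the remaining paths, $p_\theta=Dw_\theta\exp(z_\theta)$ and $1/\alpha_\theta=2+z_\theta$ imply

$$p_\theta P_\theta(\phi)=D'w_\theta Q(\phi)\,Z^2,\qquad\text{where } Z=M^{1+z_\theta/2}\exp(z_\theta/2).$$

Writing $\ell=\ell(y_\phi,\theta)\in\{0,1\}$, we conclude that $\mathbb E[Z^2\ell]\le\operatorname{loss}_\pi(\psi)/D'$.

If $M\ge1/2$, then $M\exp(1)\ge1$ and so $Z\ge M$. If $M<1/2$, then $2(1-M)>1$. In both cases $1\le Z+2(1-M)_+$. Minkowski's inequality and (B.4) now give

$$\sqrt{\mathbb E\,\ell}\le\sqrt{\mathbb E[Z^2\ell]}+2\sqrt{\mathbb E(1-M)_+^2}\le\sqrt{\operatorname{loss}_\pi(\psi)/D'}+\sqrt{12\sigma}.$$

Finally, $\mathbb E\,\ell\ge\operatorname{err}(w)$, because $y_\phi$ is independent of $\theta$. ∎

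### B.4 Proof of Lemma 5: The Key Lemma

Let $G$ be the minimum in the statement. We may assume $G>0$. Apply Lemma 3 to every $e\in\mathcal A(\psi,K)$ with $\kappa=\kappa_e\le\eta$, and set

$$D'=\max_eD_e,\qquad A=(1+4\eta)\operatorname{err}(w)-G/D'.$$

For each $e$, Lemma 3 gives $G\kappa_e\le D_e\big(\kappa_e(1+4\eta)\operatorname{err}(w)-s_e/2\big)$. Hence

$$0\le s_e\le2\kappa_e\big((1+4\eta)\operatorname{err}(w)-G/D_e\big)\le2\kappa_eA .$$

In particular $A\ge0$. Put $\sigma=4\eta A$. Then $h_e(Q_e)\le2s_e\le\sigma c_e/K$ for all $e$, and the test attaining $D'$ shows that $b(D')\le\sigma$. So Lemma 4 applies.

Square its conclusion, using $(u+v)^2\le(1+\varepsilon/4)u^2+(5/\varepsilon)v^2$. Since $60\sigma/\varepsilon=0.96A$, we get

$$\operatorname{err}(w)\le(1+\varepsilon/4)\frac{\operatorname{loss}_\pi(\psi)}{D'}+0.96A .$$

Multiply by $1+4\eta=1+0.016\varepsilon$. We have $0.96(1+4\eta)\le1$ and $(1+4\eta)(1+\varepsilon/4)\le1+\varepsilon/3$, so

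$$A+\frac G{D'}\le(1+\varepsilon/3)\frac{\operatorname{loss}_\pi(\psi)}{D'}+A .$$

Cancelling $A$ proves the lemma. ∎

### B.5 Proof of Theorem 1: Near-optimality of HCS

If $k<c_{\min}$, then $\operatorname{opt}(k)$ is the error before any test and there is nothing to prove. If $k>\sum_ec_e$, we may replace $k$ by $\sum_ec_e$. So we may assume that some phase has $k\le K<2k$. Let $\pi$ attain $\operatorname{opt}(k)$.

**Cost.** Every phase ends with $\Lambda\le\lambda<\Lambda+\eta$. A phase with guess $K'$ therefore costs at most

$$K'(1+\Lambda/\eta)=K'(1+2000L/\varepsilon^2).$$

The guesses up to $K$ sum to less than $2K<4k$. Thus, with budget $T$, phase $K$ is completed on every path. Later tests cannot increase the error, so it suffices to bound the error $\bar p$ at the end of that phase.

**Error.** View phase $K$ as a finite forest whose nodes are the states $(\psi,\lambda)$ reached with positive probability. An idle step has one child. The roots have $\lambda=0$ and total probability one, so by Lemma 2(1) their auxiliary values sum to at most $\xi$.

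At a node where HCS selects $e$, with $p=p^\psi$, Lemma 5 gives

$$\sum_xf_{\lambda+\kappa_e}(p^{e,x})-f_\lambda(p)\le\kappa_e\,C(\psi),$$

where

$$C(\psi)=(1+\varepsilon/3)\operatorname{loss}_\pi(\psi)+\tfrac\xi2\,\mathbb P[\psi].$$

The value of $C$ at a node equals the sum of its values at the leaves below that node. Along each root-to-leaf path, the steps $\kappa_e$ sum to less than $\Lambda+\eta$. Summing over all internal nodes therefore gives

$$\sum_{\text{leaves }(\psi,\lambda)}f_\lambda(p^\psi)\le\xi+(\Lambda+\eta)\big((1+\varepsilon/3)\operatorname{opt}(k)+\xi/2\big).$$

By Lemma 2(2), the left side is at least $(\Lambda-2L)\bar p$. Since $L\ge\ln2$, we have $\Lambda-2L\ge6L\ge4$, and

$$\frac{\Lambda+\eta}{\Lambda-2L}=\frac{1+\varepsilon^2/(2000L)}{1-\varepsilon/4}\le\Big(1+\frac{\varepsilon}{1000}\Big)\Big(1+\frac\varepsilon3\Big)\le1+\frac\varepsilon2.$$

Consequently

$$\bar p\le\Big(1+\frac\varepsilon2\Big)\Big(1+\frac\varepsilon3\Big)\operatorname{opt}(k)+\frac\xi4+\frac{3\xi}4\le(1+\varepsilon)\operatorname{opt}(k)+\xi .$$

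If $\operatorname{opt}(k)\le(1-\varepsilon)\delta$ and $\xi=\varepsilon^2\delta/2$, this is at most $(1-\varepsilon^2/2)\delta<\delta$. For this choice of $\xi$ we have $L=O\big(\log n+\log\log(3/(\varepsilon\delta))\big)$, which gives (1.2).

**Running time.** There are polynomially many phases, each with at most $|\mathcal V|+\Lambda/\eta+1$ steps. Since $f_\lambda$ is positively homogeneous, we may normalize $|p|=1$. Computing each value of $f$ in the score of $e$ to accuracy $\kappa_e\xi/(4(o+1))$, where $o$ is the number of outcomes, determines that score within $\xi/4$. This is enough to select a test within $\xi/2$ of the minimum.

The objective in (3.1) is concave in $d$:

- The function $\operatorname{err}$ is a minimum of linear functions.
- The entropy term is the perspective of a concave function.
- The derivative of $d_\theta\ln(1+\ln(p_\theta/d_\theta))$ is $\ln(1+z_\theta)-1/(1+z_\theta)$, which decreases as $d_\theta$ grows.

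After the substitution $d_\theta=p_\theta u_\theta$, we are maximizing a continuous, polynomially bounded concave function over the unit cube, and we can evaluate it to any precision. The ellipsoid method finds the maximum value in time polynomial in the input length and the logarithm of the inverse accuracy (Grötschel et al., 1988). ∎

## C Hard Instances

### C.1 Proof of Proposition 6: Set Cover

Given a set system on $\{1,\dots,N\}$, take the uniform prior on $\{0,1,\dots,N\}$, so that $n=N+1$. Let $Y=\mathbf 1\{\Theta\ne0\}$. Each set $S$ gives a test with outcome $\mathbf 1\{\Theta\in S\}$.

A cover of size $k$ gives a zero-error policy of cost $k$. Conversely, error less than $1/n$ means zero error, so the tests on the all-zero path form a cover. Simulating the policy on that path would approximate Set Cover within $(1-\gamma)\ln(N+1)$. For large $N$ this is below $(1-\gamma/2)\ln N$, a ratio that is NP-hard to achieve (Dinur and Steurer, 2014). ∎

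### C.2 Proof of Proposition 7: A Hidden Edge

Let $(V,E)$ have $N$ vertices and a $k$-clique. We may assume that $k\ge2$ and that $N$ is large.

**The instance.** Orient the edges arbitrarily. The root-cause is a uniform triple $(uv,s,y)\in E\times\{\pm1\}^2$, and the target is $y$. Each vertex is a unit-cost test. We set $X_u=s$ and $X_v=sy$, and all other outcomes are independent fair signs.

If a policy observes outcomes $x$ on a vertex set $S$, then

$$\mathbb P[y,\psi]=2^{-|S|-1}\Big(1+\frac{yW}{|E|}\Big),\qquad W=\sum_{uv\in E:\ u,v\in S}x_ux_v .$$

The outcomes are thus marginally independent fair signs, and the policy has error $\frac12-\mathbb E|W|/(2|E|)$. Put $\varepsilon=k/(72|E|)$ and $\delta=\frac12-\varepsilon$. Since $k/2\le|E|\le N^2/2$, these values and $n=4|E|$ lie in the stated ranges.

**The clique gives a good policy.** If $S$ is the clique, then $\mathbb EW^2=\binom k2\ge k^2/4$. Bonami's inequality for quadratic polynomials in fair signs states that $\mathbb EW^4\le81(\mathbb EW^2)^2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality,

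$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac k{18}.$$

Hence $\operatorname{opt}(k)\le\frac12-2\varepsilon\le(1-\varepsilon)\delta$. The assumed policy, run with budget $ak$, therefore has error less than $\delta$. For this policy, $\mathbb E|W|>k/36$.

**A good policy finds many edges.** When the policy tests $v$, the sum $W$ changes by $x_vA_v$, where $A_v$ is the sum of the outcomes of the $j_v$ previously tested neighbors of $v$. These changes are martingale differences, so $\mathbb EW^2=\mathbb E\sum_{v\in S}A_v^2$. The number of edges inside $S$ is $J=\sum_{v\in S}j_v$.

For a fixed $v$, list the outcomes of its neighbors in the order they are tested, and pad the list with fresh signs to length $N$. This is a sequence of independent fair signs. By Hoeffding's inequality, the square of its $j$th partial sum exceeds $12j\ln N$ with probability at most $2N^{-6}$. Take a union bound over $v$ and $j$, and use $\sum_vA_v^2\le N^3$ on the exceptional event. This gives

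$$(k/36)^2<\mathbb EW^2\le12\ln N\cdot\mathbb EJ+2/N,$$

so $\mathbb EJ=\Omega(k^2/\log N)$.

Since $J\le N^2$, one simulation has $J\ge\mathbb EJ/2$ with probability at least $\mathbb EJ/(2N^2)$. Polynomially many simulations find such a set with high probability. Pad it to $k$ vertices if it has fewer. It then has between $k$ and $ak$ vertices and $\Omega(k^2/\log N)$ edges, so its density is $\Omega(1/(a^2\log N))$. ∎
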